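\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dtv}{d_{TV}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Sd}{Sd}

\title{Uncomputability and Adaptivity in List Replicable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is $k$-list replicable if, on each distribution, it almost always outputs one of $k$ accurate hypotheses. Dixon, Pavan, Vander Woude and Vinodchandran asked how list size trades against sample size, and whether adaptive statistical queries force exponentially long lists.

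We show that the trade-off can be worse than every computable function. There are classes on $N$ points that are $4$-list replicable with a sample size independent of $N$, and are also $3$-list replicable, but for which no computable function of $N$ bounds the samples needed for a list of three. Moreover, $3$-list replicability of a finite class is undecidable. This holds for partial Boolean classes, and for total classes with a fixed number of labels.

We also show that $d$ adaptive queries can force a list of size $2^{d-1}$ for a partial class. For a total Boolean class, in contrast, a list of size polynomial in $d\log(1/\nu)$ always suffices, where $\nu$ is the tolerance of the queries.
\end{abstract}

\section{Introduction}

Two laboratories that run one learning algorithm on independent data would like to reach the same conclusion. Exact agreement is too much to ask. When a coin is tossed a fixed number of times, the distribution of any estimate varies continuously with the bias, so at some bias the estimator must hesitate between two answers. Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV23}, and independently Chase, Moran and Yehudayoff~\cite{CMY23}, proposed to measure this hesitation. The \emph{list complexity} of a problem is the least $k$ such that, on every distribution, some learner's output is almost always one of $k$ correct answers. The related \emph{certificate complexity}~\cite{DPVV23} counts the random bits that two runs must share in order to agree.

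The aim set in~\cite{DPVV23} is to make these quantities optimal while keeping the sample small. For the biases of $d$ coins this can be done. The list complexity is $d+1$, and it is attained with polynomially many tosses. Allowing a list of any polynomial size saves only polylogarithmic factors~\cite{CBPV26}. The same list size $d+1$ suffices for every class learned with $d$ non-adaptive statistical queries, but the bound in~\cite{DPVV23} for $d$ adaptive queries is $2^d$.

That paper closes by asking how list complexity and sample complexity trade off in general, and whether the exponential cost of adaptivity is necessary. We address both questions. Our main theorem shows that the coin problem is not representative: the last element of the list can cost an uncomputable number of samples.

\subsection{Our Results}

All learning is distribution-free and realizable, and hypotheses need not belong to the class. Definitions are in Section~\ref{sec:lemmas}.

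\paragraph{List size versus sample size.}
A finite class is given by its table of values.

\begin{theorem}\label{thm:main}
There is a computable sequence of finite partial Boolean classes with the following properties.
\begin{enumerate}
\item Every class in the sequence is $4$-list replicable with $O(\eps^{-2}\log(2/\delta))$ samples. The implied constant is absolute.
\item It is undecidable which classes in the sequence are $3$-list replicable.
\item For every computable function $g$, the sequence contains a $3$-list replicable class, on $N$ points say, for which every $3$-list learner with error $0.49$ and failure probability $0.2$ needs more than $g(N)$ samples.
\end{enumerate}
The same holds for a sequence of finite total classes over a fixed set of $218$ labels.
\end{theorem}

For comparison, $O(N/\eps^2)$ samples suffice to learn the entire distribution to total variation distance $\eps$. The theorem also limits the search for a combinatorial characterization. No parameter computable from the table of a partial or multiclass class can equal its list complexity. The proof does not cover total Boolean classes; see Section~\ref{sec:conclusions}.

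\paragraph{Adaptive statistical queries.}
The question in~\cite{DPVV23} concerns total Boolean classes and deterministic query algorithms. For these the exponential gap is not necessary, even if the tolerance is exponentially small in $d$.

\begin{theorem}\label{thm:total}
Suppose that a total Boolean class is learnable to error $1/4$ with $d\ge1$ adaptive statistical queries of tolerance $\nu\le1/2$. Put $B=d\lceil\log_2(1/\nu)\rceil$. For all $\eps,\delta\in(0,1/2)$ the class has
\begin{enumerate}
\item an $O(B^6)$-list replicable learner using $\mathrm{poly}(B,1/\eps)\log(1/\delta)$ samples, and
\item an $O(\log(B/\delta))$-certificate replicable learner using $\mathrm{poly}(B,1/\eps,1/\delta)$ samples.
\end{enumerate}
\end{theorem}

The list size is independent of $\eps$, $\delta$ and the domain. The earlier bounds were a list of size $2^d$ and a certificate of $\lceil d\log(d/\delta)\rceil$ bits. Our learners are not claimed to be fast. The next theorem shows that totality is essential, and that the bound $2^d$ is otherwise tight within a factor of two.

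\begin{theorem}\label{thm:partial}
For every $d\ge2$ there is a finite partial Boolean class that is learnable with zero error by $d$ adaptive queries of tolerance $1/3$, and whose list complexity is at least $2^{d-1}$. Every certificate replicable learner for it with $\eps<1/2$ and $\delta\le1/5$ needs at least $d-1$ bits.
\end{theorem}

The gap also persists for oracle algorithms with bounded running time. A $1$ in a half-full table of length $2^d$ can be found with $d$ adaptive estimates. We show that an algorithm reading $\mathrm{poly}(d)$ entries needs a list of size $2^d/\mathrm{poly}(d)$ (Theorem~\ref{thm:find}).

\section{Prior and Related Work}

Replicability with shared randomness was introduced by Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS22}. List replicability is equivalent to global stability~\cite{CMY23}, and Hopkins and Moran~\cite{HM25} relate global stability to the number of shared bits. Chen, Bastan, Pavan and Vinodchandran~\cite{CBPV26} determine the trade-off for coins. For $d+1\le k\le2^d$, a list of size $k$ costs $\widetilde\Theta(d^2/(\eps^2\log k))$ tosses in total.

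Topology has supplied the lower bounds from the start~\cite{DPVV23,CMY23}. Chase, Chornomaz, Moran and Yehudayoff~\cite{CCMY24} brought in local forms of the Borsuk--Ulam theorem. Blondal, Hatami, Hatami, Lalov and Tretiak characterize list complexity by a covering dimension, and determine it for extremal classes~\cite{BHHLT25}. They also study it for partial classes~\cite{BHHLT26}. Lemma~\ref{lem:selector} below is a form of this known correspondence between learners and covers.

Our source of undecidability is the theorem of \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek and Wagner on extending continuous maps~\cite{CKMVW14}, which rests on Hilbert's tenth problem. Franek and Kr\v{c}\'al~\cite{FK15} applied it to robust solvability of equations. Undecidability has also entered distributed computing through topology~\cite{GK99}. Our contribution is an exact encoding of the extension problem in a finite learning problem. The result differs from the set-theoretic independence theorem of Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff~\cite{BHMSY19}, which concerns an uncountable domain.

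The proof of Theorem~\ref{thm:total} uses the fooling-set argument for equality, entropy-regularized boosting~\cite{WGV08}, correlated sampling~\cite{KT02}, and Newman's reduction of shared randomness~\cite{New91}. Zhang~\cite{Zha26} gives logarithmic-product bounds on the list complexity of finite sign matrices. We therefore claim no novelty for the principle that a small matrix has a short list. The points here are the reduction from adaptive queries to a small matrix, and the simultaneous bound on the sample size.

Krieg, Novak and Ullrich~\cite{KNU24} showed that adaptivity can beat a Borsuk--Ulam bound exponentially for continuous measurements. Their binary search inspired Theorem~\ref{thm:partial}.

For algorithms on fixed inputs, short lists are known as multi-pseudodeterminism~\cite{Gol19}, and certificates as influential bits~\cite{GL19}. Goldwasser, Impagliazzo, Pitassi and Santhanam~\cite{GIPS21} proved that finding a canonical $1$ in a half-full table of length $N$ takes $\Omega(\sqrt N)$ queries. This is the case $k=1$ of Theorem~\ref{thm:find}.

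\section{Primary Lemmas}\label{sec:lemmas}

\subsection{Notions of Replicable Learning}

A \emph{class} is a set of partial functions, called concepts, from a domain to a finite set of labels. It is \emph{total} if all concepts are total, and \emph{Boolean} if the labels are $+$ and $-$. We identify a concept with its graph, a set of labelled examples. A distribution $D$ on labelled examples is \emph{realizable} if it is supported on one concept. A \emph{hypothesis} is any total function $h$, and its error is $\Pr_{(x,y)\sim D}[h(x)\ne y]$.

\begin{definition}
A \emph{$(k,\eps,\delta)$-list learner} is a randomized algorithm with a fixed sample size such that, for every realizable $D$, some set of at most $k$ hypotheses of error at most $\eps$ contains the output with probability at least $1-\delta$. A class is \emph{$k$-list replicable} if such learners exist for all $\eps,\delta>0$. The least such $k$ is its \emph{list complexity}.
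\end{definition}

\begin{definition}
An \emph{$\ell$-certificate replicable} learner also receives $r\in\{0,1\}^\ell$. For every realizable $D$ and all but a $\delta$ fraction of the strings $r$, it must output one hypothesis $h_{D,r}$, of error at most $\eps$, with probability at least $1-\delta$.
\end{definition}

\subsection{Learners as Continuous Maps}

Let the domain be finite. The realizable distributions form a simplicial complex, with one simplex for each concept. We do not distinguish a complex from its geometric realization.

\begin{definition}
A \emph{$(k,\eps)$-selector} is a continuous map $F$ from realizable distributions to probability vectors on hypotheses, such that $F(D)$ is supported on at most $k$ hypotheses, each of error at most $\eps$ under $D$.
\end{definition}

\begin{lemma}\label{lem:selector}
A $(k,\eps,\delta)$-list learner with $\delta<1/(k+1)$ yields a $(k,\eps)$-selector. A $(k,\eps)$-selector yields a $(k,\eps,\delta)$-list learner for every $\delta>0$.
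\end{lemma}

\begin{proof}
The probability $p_h(D)$ that a learner outputs $h$ is a polynomial in $D$. Let $F_h(D)$ be proportional to $(p_h(D)-\delta)_+$, where $t_+=\max(t,0)$. Only members of the list get positive weight. At least one does, since $(1-\delta)/k>\delta$. So $F$ is a selector.

Conversely, the empirical distribution $\hat D$ of a sample is realizable. Output a hypothesis of largest weight in $F(\hat D)$. That weight is at least $1/k$, so the output lies in the support of $F(D)$ whenever
\begin{equation}\label{eq:close}
\|F(\hat D)-F(D)\|_\infty<1/k .
\end{equation}
By uniform continuity, a large enough sample ensures \eqref{eq:close} with probability $1-\delta$ for every $D$.
\end{proof}

\subsection{From Certificates to Lists}

The next lemma is a standard amplification argument; compare~\cite{CMY23,HM25}.

\begin{lemma}\label{lem:amplify}
Suppose an $n$-sample learner on a finite domain has $k$ possible seeds. Suppose that for every realizable $D$, under some seed, one hypothesis of error at most $\eps$ is output with probability at least $0.8$. Then for all $\gamma,\delta>0$ there is a $(k,\eps+\gamma,\delta)$-list learner using $O((n+\gamma^{-2})\log(2k/\delta))$ samples.
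\end{lemma}

\begin{proof}
Run every seed on $O(\log(2k/\delta))$ independent batches. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over seeds, with probability $1-\delta/2$ every output frequency is within $0.1$ of its expectation. Keep the hypotheses that have frequency at least $2/3$ under some seed. They include one of error at most $\eps$, and each has probability more than $1/2$ under some seed. At most $k$ hypotheses have the latter property, and they are determined by $D$.

Estimate the errors of the kept hypotheses within $\gamma/2$ on fresh examples, and output the best. The list consists of those of the at most $k$ hypotheses whose error is at most $\eps+\gamma$.
\end{proof}

\subsection{Two Topological Theorems}

\begin{theorem}[{\cite[Theorem 1.1(a)]{CKMVW14}}]\label{thm:extension}
For a fixed triangulation of $S^2$, the following problem is undecidable. Given a finite simplicial complex $M$ of dimension at most $4$, a subcomplex $A$, and a simplicial map $f:A\to S^2$, decide whether $f$ extends to a continuous map $M\to S^2$.
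\end{theorem}

\begin{theorem}[\cite{ST06,CCMY24}]\label{thm:localBU}
If finitely many open sets cover $S^n$, and none contains an antipodal pair, then some point lies in at least $n/2+1$ of them.
\end{theorem}

We also use the homotopy extension property: whether a map defined on a subcomplex extends to the whole complex depends only on its homotopy class.

Let $\Sigma=\{w\in\R^3:\|w\|_1=1\}$ be the boundary of the octahedron. In Theorem~\ref{thm:extension} we may take the target to be $\Sigma$. Indeed, fix a simplicial homotopy equivalence from an iterated barycentric subdivision of the given triangulation to $\Sigma$. Subdivide $(M,A,f)$ equally often, and compose.

\section{List Complexity versus Sample Complexity}

\subsection{The Classes}

Fix an instance $(M,A,f)$ with $f:A\to\Sigma$. We regard the six vertices of $\Sigma$ as the labelled examples $(i,\pm)$ for $i\in\{1,2,3\}$, and call them \emph{core examples}. A point $w\in\Sigma$ is then the distribution with mass $|w_i|$ on $(i,\operatorname{sign}w_i)$.

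Let $K$ be the complex generated by $M$, a disjoint copy of $\Sigma$, and the simplices $\sigma\cup f(\sigma)$ for $\sigma\in A$. Its simplices have at most eight vertices. A \emph{chain} is a nonempty family of nonempty simplices of $K$ that is totally ordered by inclusion. Our domain consists of $1,2,3$ and all chains.

For a nonempty simplex $\sigma$ of $K$, let $\tau(\sigma)$ be its set of core vertices. This is a possibly empty simplex of $\Sigma$. Put
\[
P_\sigma=\{(C,+): C\text{ is a chain with }\sigma\in C\},\qquad c_\sigma=\tau(\sigma)\cup P_\sigma .
\]

\begin{definition}
The partial class $\PP$ consists of the concepts $c_\sigma$. We write $L$ for its complex of realizable distributions, which contains $\Sigma$.

The \emph{color} of $\sigma$ is the pair $(|\sigma|,\tau(\sigma))$. The total class $\HH$ consists of the concepts $\bar c_\sigma$, where $\bar c_\sigma$ extends $c_\sigma$ by labelling every other point with the color of $\sigma$.
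\end{definition}

There are $8\cdot27=216$ possible colors, so $\HH$ uses at most $218$ labels. A chain cannot contain two simplices of the same size. Hence
\begin{equation}\label{eq:disjoint}
P_\sigma\cap P_{\sigma'}=\emptyset\quad\text{whenever $\sigma\ne\sigma'$ have the same color.}
\end{equation}

A \emph{retraction} onto $\Sigma$ is a continuous map to $\Sigma$ that is the identity on $\Sigma$. By the homotopy extension property, a retraction exists as soon as some map to $\Sigma$ is homotopic to the identity when restricted to $\Sigma$.

\begin{lemma}\label{lem:retract}
The map $f$ extends to $M$ if and only if $L$ retracts onto $\Sigma$.
\end{lemma}

\begin{proof}
We first prove this with $K$ in place of $L$. Given an extension, use it on $M$. On $\Sigma$ and on the simplices $\sigma\cup f(\sigma)$, use the simplicial map that is $f$ on the vertices of $A$ and the identity on those of $\Sigma$. The two maps agree on their common domain $A$, and together form a retraction.

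Conversely, let $r:K\to\Sigma$ be a retraction. The segment from $a\in A$ to $f(a)$ lies in $K$. Applying $r$ to these segments shows that $r|_A$ is homotopic to $f$. Since $r|_A$ extends to $M$, so does $f$.

We now compare $K$ and $L$. Let $\kappa$ fix the core vertices and send $(C,+)$ to a vertex of the smallest simplex in $C$. Then $\kappa(c_\sigma)\subseteq\sigma$, so $\kappa:L\to K$ is simplicial. A retraction $r$ of $K$ gives the retraction $r\circ\kappa$ of $L$.

For the other direction, a simplex of the second barycentric subdivision $\Sd^2K$ is a nested family of chains $C_0\subset\dots\subset C_j$. For any $\sigma\in C_0$, all the examples $(C_i,+)$ lie in $P_\sigma$. This defines a simplicial map $\iota:\Sd^2K\to L$.

Suppose the nested family belongs to $\Sd^2\Sigma$. Then $\sigma=\tau(\sigma)$, so both $(C_i,+)$ and $\kappa(C_i,+)$ lie in $c_\sigma$ for all $i$. Thus $\iota|_\Sigma$ is homotopic in $L$ to $\kappa\iota|_\Sigma$, along straight lines. The latter map sends each simplex of $\Sigma$ into itself, so it is homotopic to the identity. If $r$ is a retraction of $L$, it follows that $r\circ\iota:K\to\Sigma$ is homotopic to the identity on $\Sigma$.
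\end{proof}

\subsection{Replicable Algorithms}

Fix $\eps\in(0,1)$. For a distribution $D$ supported on $\bar c_\sigma$, we use the following notation. Let $t$ be the color of $\sigma$, and let $\tau=\tau(\sigma)$. Let $s$ be the mass of the examples labelled by a color, and let $b$ be the mass of $P_\sigma$. Put $\beta=\min(1,3b/\eps)$.

Let $g_t$ be the hypothesis that agrees with $\tau$ and labels every other point $t$. Under $D$ it errs only on $P_\sigma$. So the probability vector
\[
E_\sigma(\beta)=(1-\beta)\,g_t+\beta\,\bar c_\sigma
\]
is supported on hypotheses of error at most $\eps/3$.

We define selectors on one concept at a time. By \eqref{eq:disjoint}, a distribution supported on two distinct concepts of $\HH$ satisfies
\begin{equation}\label{eq:overlap}
s=0,\qquad\text{or}\qquad\text{$b=0$ and the two concepts have the same color.}
\end{equation}
So the definitions will fit together if they do not depend on $\sigma$ when $s=0$, and depend on $\sigma$ only through $t$ when $b=0$.

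\begin{lemma}\label{lem:four}
Both $\PP$ and $\HH$ have $(4,\eps,\delta)$-list learners using $O(\eps^{-2}\log(2/\delta))$ samples.
\end{lemma}

\begin{proof}
For $i=1,2,3$ put
\[
y_i=\min\Bigl(1,\ \frac{9D(i,-)}{\eps}+\frac{3s}{\eps}\,\mathbf 1[(i,-)\in\tau]\Bigr),
\qquad \alpha=\min\bigl(1,(3s/\eps-1)_+\bigr).
\]
Let $U$ be uniform in $[0,1)$. Let $\Pi(y)$ be the distribution of the hypothesis that is $-$ on $\{i:y_i>U\}$ and $+$ at every other point. It takes at most four values. Define
\[
F(D)=(1-\alpha)\Pi(y)+\alpha E_\sigma(\beta).
\]
This is well defined and continuous by \eqref{eq:overlap}. If $\alpha>0$, then $y\in\{0,1\}^3$, and the support has size at most three. Otherwise it has size at most four.

A hypothesis in $\Pi(y)$ never errs on an example labelled $+$. It errs on $(i,-)$ only if that example has mass below $\eps/9$. Also, $\Pi(y)$ has positive weight only if $s<2\eps/3$. So $F$ is a $(4,\eps)$-selector for $\HH$, and its restriction to $s=0$ is one for $\PP$.

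The distributions $D$ and $\hat D$ are supported on a common concept. There $F$ is an $O(1/\eps)$-Lipschitz function of the five numbers $D(1,-)$, $D(2,-)$, $D(3,-)$, $s$ and $b$. Hoeffding's inequality now gives \eqref{eq:close} with the stated sample size.
\end{proof}

To save one hypothesis, the learner uses the frequencies of the examples $(C,+)$ to decide its predictions on the core. The retraction tells it how.

\begin{lemma}\label{lem:three}
If $L$ retracts onto $\Sigma$, then $\PP$ has a $(3,\eps)$-selector for every $\eps>0$. All of its hypotheses label every chain $+$.
\end{lemma}

\begin{proof}
Let $r$ be a retraction. Write $D\in L$ as $aw+(1-a)v$, where $w\in\Sigma$ and $v$ is supported on chains. Put $a'=\min(1,a/\eps)$ and
\[
r'(D)=r\bigl(a'w+(1-a')v\bigr).
\]
This map is continuous, and $r'(D)=w$ whenever $a\ge\eps$.

Triangulate $\Sigma$ into triangles of $\ell_1$-diameter at most $\eps$. For each vertex $u$ of this triangulation, let $h_u$ be $-$ on $\{i:u_i<0\}$ and $+$ elsewhere. Let $F(D)$ be the mixture of the $h_u$ given by the barycentric coordinates of $r'(D)$. Its support has size at most three.

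These hypotheses err only on the core. If $a<\eps$, their error is below $\eps$. Otherwise each $u$ that occurs shares a triangle with $w$, and $h_u$ has error at most $\|w-u\|_1\le\eps$.
\end{proof}

\begin{lemma}\label{lem:threetotal}
If $L$ retracts onto $\Sigma$, then $\HH$ has a $(3,\eps)$-selector for every $\eps>0$.
\end{lemma}

\begin{proof}
Let $m=\max_\sigma|c_\sigma|$, and let $F$ be the selector of Lemma~\ref{lem:three} with error $\eps/(4m)$. As $s$ grows, we deform $F$ into $E_\sigma$ without ever using a fourth hypothesis.

First suppose $\tau\ne\emptyset$. Writing $u(S)$ for the uniform distribution on $S$, consider the path
\[
\ell_\sigma(\beta)=(1-\beta)\,u(\tau)+\beta\,u(c_\sigma),\qquad 0\le\beta\le1,
\]
in $L$. Every example of $\tau$ has mass at least $1/m$ along it. So all hypotheses in $F(\ell_\sigma(\beta))$ agree with $\tau$. Likewise, those in $F(\ell_\sigma(1))$ agree with $c_\sigma$.

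Let $W_\tau$ be the set of probability vectors supported on at most three hypotheses, all agreeing with $\tau$. It is the $2$-skeleton of a simplex, so it is simply connected. We prescribe a map $H_\sigma:[0,1]^2\to W_\tau$ on the four sides of the square:
\begin{itemize}
\item $H_\sigma(\beta,0)=F(\ell_\sigma(\beta))$ and $H_\sigma(\beta,1)=E_\sigma(\beta)$;
\item $H_\sigma(0,\cdot)$ is a path from $F(u(\tau))$ to $g_t$, chosen once for each color $t$;
\item $H_\sigma(1,\cdot)$ is a path from $F(u(c_\sigma))$ to $\bar c_\sigma$ that uses only hypotheses agreeing with $c_\sigma$.
\end{itemize}
Such paths exist because the $2$-skeleton of any simplex is path connected. By simple connectivity, $H_\sigma$ extends continuously to the square.

If $\tau=\emptyset$, we define only $\ell_\sigma(1)$ and $H_\sigma(1,\cdot)$. This is enough below, since then $s\le2\eps/3$ implies $b\ge1/3$ and $\beta=1$.

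Let $D^\circ$ be $D$ conditioned on the label being $+$ or $-$. Define
\[
\bar F(D)=
\begin{cases}
F\bigl((1-3s/\eps)D^\circ+(3s/\eps)\,\ell_\sigma(\beta)\bigr), & 0\le s\le\eps/3,\\
H_\sigma(\beta,\ 3s/\eps-1), & \eps/3\le s\le2\eps/3,\\
E_\sigma(\beta), & 2\eps/3\le s\le 1.
\end{cases}
\]
The three formulas agree where their ranges meet. By \eqref{eq:overlap}, the definitions for different concepts agree as well. So $\bar F$ is continuous, and its support has size at most three.

It remains to bound the errors. In the first range, the argument of $F$ gives each $z\in\tau$ mass at least $D(z)/m$. The error on the core is therefore at most $\eps/4$. There is no error on $P_\sigma$, and the remaining mass is $s\le\eps/3$.

In the second range there is no error on the core. The colored examples have mass at most $2\eps/3$. An error on $P_\sigma$ is possible only if $\beta<1$, and then $b<\eps/3$. The third range was checked when $E_\sigma$ was defined.
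\end{proof}

\subsection{An Impossibility Result}

\begin{lemma}\label{lem:necessary}
If $\PP$ or $\HH$ has a $(3,\eps,\delta)$-list learner for some $\eps<1/2$ and $\delta<1/4$, then $L$ retracts onto $\Sigma$.
\end{lemma}

\begin{proof}
Every distribution in $L$ is realizable for both classes. Lemma~\ref{lem:selector} gives a $(3,\eps)$-selector $F$ on $L$. For a hypothesis $h$, define $v(h)\in\R^3$ by $v(h)_i=\pm1$ if $h(i)=\pm$, and $v(h)_i=0$ otherwise. Put
\[
V(D)=\sum_hF_h(D)\,v(h).
\]
The image of $V$ lies in finitely many triangles, so it has empty interior in $\R^3$. Choose $z$ outside the image with $\|z\|_\infty<1-2\eps$. Then $r(D)=(V(D)-z)/\|V(D)-z\|_1$ is a continuous map from $L$ to $\Sigma$.

If $h$ has error at most $\eps$ under $w\in\Sigma$, then $\langle v(h),w\rangle\ge1-2\eps$. Hence $\langle V(w)-z,w\rangle>0$, and the segment from $w$ to $V(w)-z$ avoids the origin. Normalizing these segments gives a homotopy from the identity to $r|_\Sigma$.
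\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enumerate the instances $(M,A,f)$, and take the classes $\PP$, or the classes $\HH$. Part 1 is Lemma~\ref{lem:four}. By Lemma~\ref{lem:selector} and the lemmas of this section, the following are equivalent:
\begin{itemize}
\item $f$ extends to $M$;
\item the class is $3$-list replicable;
\item the class has a $(3,0.49,0.2)$-list learner.
\end{itemize}
Part 2 now follows from Theorem~\ref{thm:extension}.

For part 3, an $n$-sample learner is a finite table of real numbers, giving the probability of each hypothesis on each sample. The existence of a table that is a $(3,0.49,0.2)$-list learner is a first-order sentence over the reals. It is therefore decidable, by Tarski's theorem.

Suppose that a computable $g(N)$ bounded the sample size for all $3$-list replicable classes in the sequence. Since a learner may ignore samples, testing $n=g(N)$ would decide $3$-list replicability. This contradicts part 2.
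\end{proof}

\section{Replicability of Adaptive Statistical Queries}

A \emph{statistical query} is a function $\phi$ from labelled examples to $[0,1]$. An answer of tolerance $\nu$ is any number within $\nu$ of $\E_D\phi$. A query algorithm must succeed for every realizable $D$ and all such answers. As in~\cite{DPVV23}, it is deterministic. We may assume that it makes exactly $d$ queries and outputs some hypothesis, whatever answers it receives.

\subsection{Replicable Algorithms}

We first show that a query algorithm for a total class forces the domain to be small. This is the only use of totality.

\begin{lemma}\label{lem:small}
Under the assumptions of Theorem~\ref{thm:total}:
\begin{enumerate}
\item the domain splits into at most $2^{2B+1}$ parts, on each of which every concept is constant;
\item there is a set $G$ of at most $2^B$ hypotheses that contains one of error at most $1/4$ for every realizable distribution.
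\end{enumerate}
\end{lemma}

\begin{proof}
Fix a rounding map $t\mapsto[t]$ on $[0,1]$ that takes at most $1/\nu$ values and satisfies $|[t]-t|\le\nu$. For part 2, let $G$ be the set of outputs on sequences of rounded answers.

For part 1, fix a point $x$, and answer each query $\phi$ by $\frac12([\phi(x,+)]+[\phi(x,-)])$. The \emph{signature} of $x$ consists of these $2d$ rounded numbers and the value at $x$ of the output. There are at most $2^{2B+1}$ signatures.

Suppose that $x$ and $x'$ have the same signature. By induction their runs make the same queries, so they have the same output $h$, and $h(x)=h(x')$. The answers in this run have tolerance $\nu$ for the uniform distribution on $\{(x,+),(x',-)\}$. But $h$ has error $1/2$ under that distribution, so the distribution is not realizable. The same holds with $x$ and $x'$ exchanged. As the concepts are total, each gives $x$ and $x'$ the same label.
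\end{proof}

Choose a representative of each part. A learner can replace each point by its representative, and extend its hypothesis in the same way. So we may assume that the set $Z$ of labelled examples has size at most $2^{2B+2}$.

For a distribution $\mu$ on $G$ and $z\in Z$, let $a_\mu(z)$ be the probability that $g\sim\mu$ is correct on $z$. By Lemma~\ref{lem:small} and the minimax theorem, every concept has a distribution $\mu^*$ with $a_{\mu^*}(z)\ge3/4$ on all of its examples. Put $\lambda=24B/\eps$. For realizable $D$, let $\mu_D$ be the minimizer of
\[
\Phi_D(\mu)=\KL(\mu\,\|\,\mathrm{unif})+\lambda\,\E_{z\sim D}\bigl(\tfrac23-a_\mu(z)\bigr)_+ .
\]

\begin{lemma}\label{lem:gibbs}
Let $\theta\in(0,1)$.
\begin{enumerate}
\item $\Pr_{z\sim D}[a_{\mu_D}(z)\le7/12]\le\eps/2$.
\item There is a set $\NN$ of distributions on $G$, with $\log|\NN|=O(B^4/\theta^2)$, such that every $\mu_D$ is within total variation distance $\theta/4$ of some $\pi(D)\in\NN$.
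\item With $O(B\lambda^2/\theta^4)$ samples, $\dtv(\mu_{\hat D},\mu_D)\le\theta/2$ with probability at least $0.95$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Phi_D(\mu_D)\le\Phi_D(\mu^*)\le B$. Part 1 follows by Markov's inequality.

The optimality conditions give $\mu_D(g)\propto e^{\psi(g)}$, where $\psi(g)=\sum_z\omega_z\mathbf 1[g\text{ is correct on }z]$. Here $\omega_z\ge0$, and $\omega_z>0$ only if $D(z)>0$ and $a_{\mu_D}(z)\le2/3$. By convexity of relative entropy,
\[
B\ge\KL(\mu^*\|\,\mathrm{unif})-\KL(\mu_D\|\,\mathrm{unif})
\ge\sum_z\omega_z\bigl(a_{\mu^*}(z)-a_{\mu_D}(z)\bigr)\ge\frac1{12}\sum_z\omega_z .
\]
Note that this bound does not involve $\eps$. It shows that $\psi/(12B)$ is a convex combination of $|Z|$ indicator functions and the zero function.

Sample $j=O(B^3/\theta^2)$ terms from this combination. By Hoeffding's inequality and a union bound over $G$, some such sample gives a function $\psi'$ with $\|\psi'-\psi\|_\infty\le\theta/8$. The distribution proportional to $e^{\psi'}$ is within $\theta/4$ of $\mu_D$. There are at most $(|Z|+1)^j$ possible functions $\psi'$, which proves part 2.

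For part 3, write $\sup_\mu|\Phi_D(\mu)-\Phi_{\hat D}(\mu)|=\lambda\xi$. The functions $a_\mu$ form the convex hull of $|G|$ Boolean functions, and the penalty is $1$-Lipschitz. Symmetrization, contraction and the finite-class bound on Rademacher averages give $\E\xi=O(\sqrt{B/n})$ for $n$ samples~\cite[Chapter 26]{SSBD14}. Optimality of the two minimizers, convexity of the penalty and Pinsker's inequality give
\[
2\dtv(\mu_{\hat D},\mu_D)^2\le\KL(\mu_{\hat D}\|\,\mu_D)\le\Phi_D(\mu_{\hat D})-\Phi_D(\mu_D)\le2\lambda\xi .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
We use correlated sampling~\cite{KT02}: there is a random map $\mu\mapsto g(\mu)\in G$ such that $g(\mu)$ has distribution $\mu$, and $\Pr[g(\mu)\ne g(\mu')]\le2\dtv(\mu,\mu')$ for all $\mu,\mu'$.

Let $\rho\le1/40$. Let $T$ be the least odd integer above $200\ln(4|Z|/\rho)$, and put $\theta=\rho/(8T)$. A \emph{seed} $r$ consists of $T$ independent such maps, and $h_r(\mu)$ is the majority vote of their values at $\mu$.

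Call a pair $(\mu,\mu')\in\NN^2$ \emph{close} if $\dtv(\mu,\mu')\le\theta$. A seed is \emph{bad} for a close pair if $h_r(\mu)\ne h_r(\mu')$, or if $h_r(\mu)$ errs on some $z$ with $a_\mu(z)\ge0.55$. A random seed is bad with probability at most
\[
2T\theta+|Z|e^{-T/200}\le\rho/2 .
\]
Draw $k=O(\rho^{-1}\log(2|\NN|))$ seeds, with $k$ a power of two. By a Chernoff bound and a union bound, we can fix them so that at most a $\rho$ fraction are bad for each close pair.

With seed $r$, the learner outputs $h_r(\pi(\hat D))$. Fix $D$. By Lemma~\ref{lem:gibbs}, the pair $(\pi(D),\pi(\hat D))$ is close with probability at least $0.95$. Let $b_r$ be the probability that this pair is close and $r$ is bad for it. The average of $b_r$ over the seeds is at most $\rho$. So all but a $20\rho$ fraction of the seeds have $b_r\le0.05$.

Under such a seed, with probability at least $0.9$ the pair is close and $r$ is not bad for it. The output is then $h_r(\pi(D))$, which does not depend on the sample. It is correct wherever $a_{\mu_D}>7/12$, since $7/12-\theta/4\ge0.55$. Its error is therefore at most $\eps/2$.

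For part 1, take $\rho=1/40$. Then $T=O(B)$ and $k=O(B^6)$, and we apply Lemma~\ref{lem:amplify} with $\gamma=\eps/2$. For part 2, take $\rho=\delta/20$. The certificate names one of the $k=\mathrm{poly}(B/\delta)$ seeds, and the learner returns the most frequent output over $O(\log(1/\delta))$ batches.
\end{proof}

\subsection{Impossibility Results}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Put $m=2^d$ and $\eta=1/(m(2d+1))$, and let
\[
S=\Bigl\{w\in\R^m:\ \sum_iw_i=0,\ \|w\|_\infty=1\Bigr\}.
\]
This is a centrally symmetric $(m-2)$-sphere, and each $w\in S$ has a coordinate that is at least $1/m$. The domain is a finite set $X=-X\subseteq S$ that has a point at $\ell_\infty$-distance less than $\eta$ from every point of $S$. For $w\in S$, the concept $c_w$ consists of the examples $(x,y)\in X\times\{\pm1\}$ with $\|yx-w\|_\infty<\eta$.

The query algorithm keeps a set $J$ of coordinates, initially all $m$. It splits $J$ into halves $J_0,J_1$ and asks for the probability that
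\[
\max_{i\in J_0}yx_i\ge\max_{i\in J_1}yx_i .
\]
It keeps $J_0$ if the answer is at least $1/2$, and $J_1$ otherwise. Since the tolerance is $1/3$, some example in the support attains its maximum over $J$ in the chosen half. So $\max_{i\in J}w_i$ drops by at most $2\eta$.

After $d$ queries, $J=\{i\}$ with $w_i\ge1/m-2d\eta=\eta$. Then $yx_i>0$ for every example of $c_w$, so the hypothesis $x\mapsto\operatorname{sign}x_i$ has zero error.

For the lower bound, let $D_w$ give $(x,y)$ mass proportional to $(\eta-\|yx-w\|_\infty)_+$. It is realizable and continuous in $w$, and $D_{-w}$ is $D_w$ with the labels reversed. Let $F$ be a $(k,\eps)$-selector with $\eps<1/2$. The open sets $\{w:F_h(D_w)>0\}$ cover $S$, and each point lies in at most $k$ of them. None contains an antipodal pair, because the errors of $h$ under $D_w$ and $D_{-w}$ sum to one.

Theorem~\ref{thm:localBU} gives $k\ge m/2$. The bound on list complexity follows from Lemma~\ref{lem:selector}. The bound on certificates then follows from Lemma~\ref{lem:amplify}, with $\gamma<1/2-\eps$.
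\end{proof}

Finally, consider a table $x\in\{0,1\}^N$ with $N=2^d$ and at least $N/2$ ones. A $1$ can be located with $d$ adaptive statistical queries to the uniform distribution. At each step, estimate the difference between the densities of the two halves of the current interval, and keep the half that appears denser. With tolerance $1/(4d)$, the density never falls below $1/4$. The next theorem shows that no algorithm reading few entries can have a short list.

\begin{theorem}\label{thm:find}
Suppose a randomized algorithm reads at most $q$ entries of $x\in\{0,1\}^N$. Suppose that for every $x$ with at least $N/2$ ones, some set of at most $k$ positions holding a $1$ contains the output with probability at least $2/3$. Then $k\ge N/(36(q+1)^2)$.
\end{theorem}

\begin{proof}
Make the algorithm also read the position it outputs, so that it reads at most $Q=q+1$ entries. For $p\in[0,1]^N$, let each $x_i$ be $0$ with probability $p_i$, independently. Let $w_i(p)$ be the probability that position $i$ is read. These functions are continuous, and $\sum_iw_i(p)\le Q$. Put $\gamma=4Q/N$. By Brouwer's theorem there is a $p$ with
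\[
p_i=\min\bigl(1,(w_i(p)/\gamma-1)_+\bigr)\qquad\text{for all }i.
\]
Then $\sum_ip_i\le Q/\gamma=N/4$, so $x$ has at least $N/2$ ones with probability at least $1/2$. Every $i$ in $I=\{i:p_i<1\}$ has $w_i(p)<2\gamma$, and all other entries are surely $0$.

Run the algorithm twice on the same random $x$, with independent coins. Say that the runs \emph{meet} if they read a common position of $I$. Conditioned on the first run, the unread entries keep their product distribution. So until the runs meet, the second run behaves as it would on an independent input. (This comparison of two runs is used in~\cite{BSW05}.) The probability of meeting is thus the same as for independent inputs, which is at most
\[
\sum_{i\in I}w_i(p)^2\le2\gamma Q=8Q^2/N .
\]
On the other hand, suppose $x$ has at least $N/2$ ones. By Cauchy--Schwarz, the two runs output the same position holding a $1$ with probability at least $4/(9k)$, and in that case they meet. Hence $2/(9k)\le8Q^2/N$.
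\end{proof}

\section{Conclusions}\label{sec:conclusions}

An optimal list and a reasonable sample size cannot always be had together. For finite partial and multiclass classes, the optimal list size is uncomputable, and its sample cost has no computable bound, even when one more hypothesis makes the problem easy. Adaptivity has an exponential cost for partial classes and for bounded oracle computation, but a polynomial cost for total Boolean classes.

Two questions about total Boolean classes are not settled here. The first is whether their list complexity is computable. Their complex of realizable distributions is a union of two cones, one for each label of a fixed point. Cup products vanish on such a space, and the hard instances of~\cite{CKMVW14} rely on them, so a different reduction would be needed. The second is whether the factor $\log(1/\nu)$ can be removed from the list size in Theorem~\ref{thm:total}.

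\begin{thebibliography}{BHMSY19}
\small

\bibitem[BHMSY19]{BHMSY19}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff.
Learnability can be undecidable.
\emph{Nature Machine Intelligence}, 1, 2019.

\bibitem[BSW05]{BSW05}
I.~Benjamini, O.~Schramm, and D.~B. Wilson.
Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read.
In \emph{STOC}, 2005.

\bibitem[BHHLT25]{BHHLT25}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Simplicial covering dimension of extremal concept classes.
Preprint, 2025.

\bibitem[BHHLT26]{BHHLT26}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Tight list replicability bounds via a novel sphere covering theorem.
arXiv:2606.06148, 2026.

\bibitem[CKMVW14]{CKMVW14}
M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'inek, and U.~Wagner.
Extendability of continuous maps is undecidable.
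\emph{Discrete \& Computational Geometry}, 51, 2014.

\bibitem[CCMY24]{CCMY24}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
Local Borsuk--Ulam, stability, and replicability.
In \emph{STOC}, 2024.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Stability and replicability in learning.
In \emph{FOCS}, 2023.

\bibitem[CBPV26]{CBPV26}
M.~Chen, A.~Bastan, A.~Pavan, and N.~V. Vinodchandran.
The price of list replicability: Tight bounds for bias estimation.
arXiv:2611.04532, 2026.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning.
In \emph{NeurIPS}, 2023.

\bibitem[FK15]{FK15}
P.~Franek and M.~Kr\v{c}\'al.
Robust satisfiability of systems of equations.
\emph{Journal of the ACM}, 62, 2015.

\bibitem[GK99]{GK99}
E.~Gafni and E.~Koutsoupias.
Three-processor tasks are undecidable.
\emph{SIAM Journal on Computing}, 28, 1999.

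\bibitem[Gol19]{Gol19}
O.~Goldreich.
Multi-pseudodeterministic algorithms.
\emph{Electronic Colloquium on Computational Complexity}, 2019.

\bibitem[GIPS21]{GIPS21}
S.~Goldwasser, R.~Impagliazzo, T.~Pitassi, and R.~Santhanam.
On the pseudo-deterministic query complexity of NP search problems.
In \emph{CCC}, 2021.

\bibitem[GL19]{GL19}
O.~Grossman and Y.~P. Liu.
Reproducibility and pseudo-determinism in log-space.
In \emph{SODA}, 2019.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran.
The role of randomness in stability.
In \emph{ICML}, 2025.

\bibitem[ILPS22]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning.
In \emph{STOC}, 2022.

\bibitem[KT02]{KT02}
J.~Kleinberg and \'E.~Tardos.
Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields.
\emph{Journal of the ACM}, 49, 2002.

\bibitem[KNU24]{KNU24}
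D.~Krieg, E.~Novak, and M.~Ullrich.
How many continuous measurements are needed to learn a vector?
Preprint, 2024.

\bibitem[New91]{New91}
I.~Newman.
Private vs.\ common random bits in communication complexity.
\emph{Information Processing Letters}, 39, 1991.

\bibitem[SSBD14]{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning}.
Cambridge University Press, 2014.

\bibitem[ST06]{ST06}
G.~Simonyi and G.~Tardos.
Local chromatic number, Ky Fan's theorem, and circular colorings.
\emph{Combinatorica}, 26, 2006.

\bibitem[WGV08]{WGV08}
M.~K. Warmuth, K.~A. Glocer, and S.~V.~N. Vishwanathan.
Entropy regularized LPBoost.
In \emph{ALT}, 2008.

\bibitem[Zha26]{Zha26}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices.
arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
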